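# A Square-Root Memory Law and a Least-Cubes Bias for Parsimonious Online Gaussian Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parsimonious Online Gaussian Processes (POG) make Gaussian process regression tractable on a stream by greedily deleting stored examples, after each observation, until a Hellinger budget $\epsilon$ is spent. The available theory bounds the number of stored examples by $O(\epsilon^{-p})$ in dimension $p$ and compares consecutive posteriors. It does not say which examples survive, or what they estimate. We answer both questions for polynomial kernels on the sphere, as $\epsilon\to0$, for streams whose length is any fixed multiple of $\epsilon^{-1/2}$. An example is deleted at a rate inversely proportional to its absolute residual. As a result, the posterior mean is consistent *if and only if the noise is symmetric*. For symmetric or two-valued noise, the dictionary size settles at an explicit multiple of $\epsilon^{-1/2}$ in every dimension $p\ge3$, and the posterior mean settles at the *least-cubes* fit. We also prove a dimension-free $O(\epsilon^{-2})$ memory bound, valid at all times, for every bounded kernel and every stream with bounded labels.

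## 1 Introduction

Exact Gaussian process (GP) regression in kernel form stores every observation, so a streaming implementation has to forget. Koppel, Pradhan and Rajawat (2020) let the posterior decide what to forget. Their method, POG, adds each new example to a dictionary and then deletes examples for as long as the prediction at the newest input stays within Hellinger distance $\epsilon$. The output is the ordinary GP posterior given the survivors.

This rule looks at the labels, so the survivors are a selected sample. Moreover, the fit that selects them is computed from earlier survivors. We ask: **which sample does this feedback select, and what does its posterior estimate?** Closeness of consecutive posteriors cannot answer this, since it does not locate their limit. Our contributions are to:

- derive the scaling limit of the dictionary for polynomial kernels on the sphere. For symmetric or two-valued noise, we find the level at which its size settles, of order $\epsilon^{-1/2}$, and the law of the surviving examples. Their least-squares fit is the least-cubes fit of the population (Theorem 1).
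- establish, in the same model with general noise, that POG is consistent exactly when the noise is symmetric (Theorem 2). The dense GP is consistent for all of these noise laws.
- remove the dimension from the worst-case memory bound, for arbitrary bounded kernels and labels (Theorem 3).

**Table 1.** Guarantees for POG.

| Setting | Model order | Statistical conclusion | Reference |
|---|---|---|---|
| Compact inputs, Lipschitz kernel | $O(\epsilon^{-p})$ | Consecutive posteriors are close | Koppel et al. (2020) |
| Bounded kernel and labels, all $t$ | $O(\epsilon^{-2})$ | None | Theorem 3 |
| Polynomial kernel, $t\asymp\epsilon^{-1/2}$ | Exact limit, of order $\epsilon^{-1/2}$, for symmetric or two-valued noise | Consistent iff the noise is symmetric | Theorems 1, 2 |

**Context.** Dictionary size is well understood for rules that look only at the inputs (Engel et al. 2004; Sun et al. 2012), and the $O(\epsilon^{-p})$ bound adapts a covering argument from that setting. Projection and variational methods retain information from the examples they do not store (Csató and Opper 2002). Their guarantees, offline (Burt et al. 2019) and online (Ohn 2026), do not cover a rule that discards examples according to their labels.

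The closest work on selection bias comes from other areas. Ayed and Hayou (2023) show that one round of pruning by a fixed score can be inconsistent. Fujimoto et al. (2020) and Pan et al. (2020) observe that sampling in proportion to absolute error turns the gradient of the squared loss into that of the cubic loss. That identity is theirs, and their sampling weights are imposed by design. POG is deterministic and has no weights. We show that the same weighting emerges from its dynamics.

## 2 Gaussian Process Regression

Let $(x_t,y_t)_{t\ge1}$ be the stream, $\kappa$ a kernel, and $\sigma^2>0$ the noise variance used by the model. A dictionary is a finite set $D$ of indices. Its predictive distribution at $x$ is $\rho_D(x)=\mathcal N(\mu_D(x),\Sigma_D(x))$, where
$$\mu_D(x)=\mathbf k_D(x)^\top(\mathbf K_D+\sigma^2I)^{-1}\mathbf y_D,$$
$$\Sigma_D(x)=\sigma^2+\kappa(x,x)-\mathbf k_D(x)^\top(\mathbf K_D+\sigma^2I)^{-1}\mathbf k_D(x).$$
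Here $\mathbf K_D$ is the kernel matrix and $\mathbf k_D(x)=(\kappa(x_j,x))_{j\in D}$. The Hellinger metric between two such distributions is given by
$$d_H^2=1-\Big(\frac{2\sqrt{\Sigma_1\Sigma_2}}{\Sigma_1+\Sigma_2}\Big)^{1/2}\exp\Big(-\frac{(\mu_1-\mu_2)^2}{4(\Sigma_1+\Sigma_2)}\Big).\tag{1}$$

Our limit theorems concern the following model.

**Assumption 1.**

1. The inputs are independent and uniform on the unit sphere $\mathcal X\subset\mathbb R^p$, with $p\ge3$.
2. The reproducing kernel Hilbert space of $\kappa$ is, as a set, the space $\mathcal P$ of polynomials of degree at most $k$ on $\mathcal X$, with $k\ge1$. An example is $\kappa(x,x')=(1+x^\top x')^k$.
3. The labels are $y_t=f(x_t)+\xi_t$ with $f\in\mathcal P$. The $\xi_t$ are i.i.d. and independent of the inputs. Their law $P$ has mean zero, finite variance, and a bounded density on some open interval $J_0\ni0$.

The density may vanish on $J_0$, so both Gaussian and two-valued noise are allowed.

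Write $dx$ for the uniform probability measure on $\mathcal X$. Let $\phi:\mathcal X\to\mathbb R^d$ list an orthonormal basis of $\mathcal P$ in $L^2(dx)$, and put $\phi_j=\phi(x_j)$. Then $\kappa(x,x')=\phi(x)^\top\Lambda\phi(x')$ for some $\Lambda\succ0$. With $A_D=\sigma^2\Lambda^{-1}+\sum_{j\in D}\phi_j\phi_j^\top$,
$$\mu_D=\phi^\top A_D^{-1}\sum_{j\in D}\phi_jy_j,\qquad \Sigma_D=\sigma^2(1+\phi^\top A_D^{-1}\phi).$$

Rotation invariance gives $\phi(x)^\top\phi(x')=\zeta(x^\top x')$ for a polynomial $\zeta$ with $\zeta(1)=d$. Let $\omega$ be the density of $x_1^\top x_2$. By the reproducing property, $\zeta$ is orthogonal to all polynomials of degree less than $k$ under the weight $(1-u)\omega(u)$. It therefore has $k$ simple zeros $u_1,\dots,u_k$ in $(-1,1)$. The kernel enters our limits only through
$$g=\sum_{i=1}^k\frac{\omega(u_i)}{|\zeta'(u_i)|},$$
the density of $\phi_1^\top\phi_2$ at zero. For example, $g=1/6$ when $p=3$ and $k=1$.

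## 3 Online Gaussian Processes

We study POG with a constant budget. As in Algorithm 2 of Koppel et al. (2020), the reference distribution includes the new example, and all deletions in a step share one budget.

> **Algorithm 1 (POG).** Set $D_0=\emptyset$. For $t=1,2,\dots$:
> 1. Set $E=\tilde D_t=D_{t-1}\cup\{t\}$.
> 2. Find $j\in E$ minimizing $d_H(\rho_{E\setminus j}(x_t),\rho_{\tilde D_t}(x_t))$. If the minimum is at most $\epsilon$, delete $j$ from $E$, and repeat this step if $E\neq\emptyset$.
> 3. Set $D_t=E$.

The model order is $M_t=|D_t|$, and $Z_t$ denotes the number of deletions in step $t$.

### 3.1 Compression as a Greedy Walk

We first explain the limit informally. Suppose that $M$ stored inputs are spread evenly over the sphere. Deleting example $j$, with residual $e_j$, moves the mean at $x_t$ by about $\zeta(x_t^\top x_j)e_j/M$. The budget permits a move of about $\sqrt8\,\sigma\epsilon$. Example $j$ is therefore at risk when $x_t$ falls near a zero of $\zeta(x_j^\top\cdot)$, which has probability of order $\epsilon M/|e_j|$. Deletions balance arrivals when $\epsilon M^2\asymp1$. We accordingly measure both time and memory in units of
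$$n=(\sqrt8\,\sigma\epsilon)^{-1/2}.$$

At this scale several examples can be at risk together, and their effects can cancel. The following walk accounts for this.

**Definition 1.** Take a Poisson process on $\mathbb R$ of intensity $\lambda/2$, and start at $S=0$. Choose the unused point $I$ minimizing $|S+I|$. If $|S+I|\le1$, use it, replace $S$ by $S+I$, and repeat. Otherwise stop. Let $\Psi(\lambda)$ be the expected number of points used, and let $\lambda_*$ solve $\Psi(\lambda_*)=1$.

Lemma 1 shows that the universal constant $\lambda_*$ is well defined and lies in $[0.5,1.2)$.

## 4 Balancing Consistency and Parsimony

The *least-cubes center* of the noise is the unique $m_*$ with
$$\mathbb E\big[(\xi-m_*)\,|\xi-m_*|\big]=0.$$
When the third moment is finite, $f+m_*$ minimizes $\mathbb E|y-F(x)|^3$ over $F\in\mathcal P$.

**Theorem 1.** *Let Assumption 1 hold, and let $P$ be symmetric or supported on two points. There are deterministic numbers $b_s>0$ and $m_s$, and functions $q_s(\xi)$, with the following properties.*

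*(i) For each $s>0$ and $t=\lfloor sn\rfloor$, in probability as $\epsilon\to0$,*
$$\frac{M_t}{n}\to b_s,\qquad\|\mu_{D_t}-f-m_s\|_\infty\to0,\qquad\frac1n\sum_{j\in D_t}\delta_{(x_j,\xi_j)}\Rightarrow q_s(\xi)\,dx\,P(d\xi).$$
*Here $b_s=\mathbb Eq_s(\xi)$ and $m_s=\mathbb E[\xi q_s(\xi)]/b_s$. With $U_s=\mathbb E[q_s(\xi)/|\xi-m_s|]$,*
$$\partial_sq_s(\xi)=1-\frac{\Psi(2gb_sU_s)}{U_s}\cdot\frac{q_s(\xi)}{|\xi-m_s|},\qquad q_0=0.\tag{2}$$

*(ii) As $s\to\infty$,*
$$b_s^2\to\frac{\lambda_*\mathbb E|\xi-m_*|}{2g},\qquad m_s\to m_*,\qquad\frac{q_s(\xi)}{b_s}\to\frac{|\xi-m_*|}{\mathbb E|\xi-m_*|}\quad\text{in }L^1(P).$$
*For symmetric noise, $m_s=0$ for all $s$ and $b_s$ is increasing.*

*Proof.* See Appendix C. ∎

Thus, with $\epsilon\to0$ first and $s\to\infty$ second, the model order settles at
$$M\sim\Big(\frac{\lambda_*\,\mathbb E|\xi-m_*|}{4\sqrt2\,\sigma g\,\epsilon}\Big)^{1/2}.\tag{3}$$
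Dimension and degree affect only the constant.

For correctly specified Gaussian noise, (3) equals $(\lambda_*/(4\sqrt\pi g\epsilon))^{1/2}$. The mean is then consistent, but the stored residuals do not follow the noise law. Their density is proportional to $|\xi|e^{-\xi^2/2\sigma^2}$, and their mean square is $2\sigma^2$.

For labels in $\{0,1\}$ with constant success probability $\pi_1$, the prediction settles at $\sqrt{\pi_1}/(\sqrt{\pi_1}+\sqrt{1-\pi_1})$. POG halves the log-odds, so a true rate of $0.1$ is reported as $0.25$. Shrinking the budget delays this bias without reducing it. The next theorem shows that every asymmetry causes inconsistency.

**Theorem 2.** *Let Assumption 1 hold, fix an integer $T\ge1$, and put*
$$\mathcal E_\epsilon=\frac1{Tn}\sum_{t\le Tn}\min\{1,\|\mu_{D_t}-f\|_\infty\}.$$
*If $P$ is symmetric, then $\mathcal E_\epsilon\to0$ in probability. Otherwise $\mathcal E_\epsilon$ is bounded away from zero in probability, that is, $\lim_{\delta\to0}\limsup_{\epsilon\to0}\mathbb P(\mathcal E_\epsilon<\delta)=0$.*

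*Proof.* See Appendix D. ∎

Our last result needs no distributional assumption and holds at all times.

**Theorem 3.** *Let $\kappa$ be a kernel on any set, with $\kappa(x,x)\le\kappa_0$, and put $V=\kappa_0+\sigma^2$. For every stream with $|y_j|\le Y$ for $j\le t$,*
$$M_t\le\max\Big\{\frac{V^2\kappa_0Y^2}{2\sigma^8\epsilon^2},\ \frac{V\kappa_0}{\sqrt2\,\sigma^4\epsilon}\Big\}.$$

*Proof.* See Appendix E. ∎

For bounded labels, this improves on $O(\epsilon^{-p})$ for every $p\ge3$.

The main obstacle in Theorems 1 and 2 is that the dictionary depends on the whole history, so the stored inputs are not independent. Lemma 6 overcomes it by proving Poisson statistics near a random zero set *simultaneously for all subsets* of the sample.

## 5 Numerical Comparison

We ran no new experiments. Table 2 lists the four settled model orders reported by Koppel et al. (2020), whose stated input dimensions are 8 and 10.

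**Table 2.** Reported model orders.

| Data | $\epsilon$ | $M$ | $M\sqrt\epsilon$ |
|---|---|---|---|
| Synthetic Gaussian | $10^{-4}$ | 127 | 1.27 |
| Boston | $4.9\times10^{-5}$ | 83 | 0.58 |
| Abalone | $10^{-5}$ | 394 | 1.25 |
| kin40k | $10^{-5}$ | 392 | 1.24 |

All four lie within a factor of two of $\epsilon^{-1/2}$. Each run has at most $22\epsilon^{-1/2}$ steps, which is the time scale studied here. These experiments do not satisfy Assumption 1, so the agreement is only suggestive.

## 6 Conclusion

In the model studied here, POG forgets an example when a new input happens to be insensitive to it, and large residuals make this rare. This one mechanism sets the memory at order $\epsilon^{-1/2}$ and replaces least squares by least cubes.

Three questions remain open. We have not treated kernels of infinite rank in Theorems 1 and 2. We have not exchanged the limits $\epsilon\to0$ and $t\to\infty$. For general asymmetric noise, we prove inconsistency and show that every equilibrium of the limit equation is the least-cubes fit (Remark 1), but we prove convergence to that equilibrium only for two-valued noise.

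## Appendix A: Technical Lemmas

Fix an integer $T$. Constants $C$ may depend on the model, on $T$ and on parameters held fixed, but never on $\epsilon$. Dependence on the parameters $\eta,\gamma,H$ below is shown by subscripts.

It suffices to work along sequences $\epsilon_i\to0$ with $n_i\ge2^i$. By Borel–Cantelli, an event that fails with probability $O(n^{-1/2})$ then holds almost surely for all large $n$. We say that it holds *eventually*. Auxiliary parameters range over countable sets.

**Lemma 1.** *The function $\Psi$ is strictly increasing, and $\psi(\lambda)=\Psi(\lambda)/\lambda$ is analytic on $[0,\infty)$ with $C^{-1}\le\psi\le2$. Moreover, $0.5\le\lambda_*<1.2$.*

*Proof.* Only points in $[-2,2]$ can be used. Conditioning on their number shows that $\Psi$ is entire and $\Psi(\lambda)\le2\lambda$. By scaling, raising $\lambda$ is equivalent to raising the stopping threshold. Hence $\Psi$ is nondecreasing, and strictly increasing by analyticity.

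When the walk stops, no unused point lies in $[-1-S,1-S]$, which contains $[-1,0]$ or $[0,1]$. The number used is thus at least the minimum of two independent Poisson$(\lambda/2)$ variables, so $\Psi(\lambda)\ge(\lambda-\sqrt\lambda)/2$. After the first point is used, the admissible interval contains an unexplored interval of length one. Therefore $\Psi(\lambda)\ge(1-e^{-\lambda})(2-e^{-\lambda/2})$, which exceeds $1$ at $\lambda=1.2$. The two lower bounds give $\psi\ge C^{-1}$. ∎

In step $t$, write $w_j^E=\phi_t^\top A_E^{-1}\phi_j$ and $e_j^E=y_j-\mu_E(x_j)$. For $j\in E$, the Sherman–Morrison formula gives
$$\mu_E-\mu_{E\setminus j}=\phi^\top A_{E\setminus j}^{-1}\phi_j\,e_j^E,\qquad(\Sigma_{E\setminus j}-\Sigma_E)(x_t)=\sigma^2w_j^Ew_j^{E\setminus j},\tag{4}$$
$$w_j^{E\setminus j}=\frac{w_j^E}{1-\phi_j^\top A_E^{-1}\phi_j},\qquad w_j^{\tilde D_t}=\frac{w_j^{D_{t-1}}}{1+w_t^{D_{t-1}}}.\tag{5}$$

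**Lemma 2.** *If $E$ is reached from $\tilde D_t$ by $z$ accepted deletions, then for small $\epsilon$ and every $j$,*
$$|w_j^E-w_j^{\tilde D_t}|\le\frac{C}{\lambda_{\min}(A_E)}\sum_{i\in\tilde D_t\setminus E}|w_i^{\tilde D_t}|\le\frac{C\sqrt z}{n\,\lambda_{\min}(A_E)}.$$

*Proof.* Put $A=A_{\tilde D_t}$ and $W=A-A_E$. The identity $A_E^{-1}-A^{-1}=A_E^{-1}WA^{-1}$ gives the first inequality. Predictive variances lie in a fixed compact subset of $(0,\infty)$. By (1), acceptance therefore changes the mean and variance at $x_t$ by $O(n^{-2})$. Since $A_E^{-1}-A^{-1}\succeq A^{-1}WA^{-1}$, the deleted examples satisfy $\sum_i(w_i^{\tilde D_t})^2\le Cn^{-2}$. Apply Cauchy–Schwarz. ∎

For $B\succ0$, define
$$K_B(x,x')=\phi(x)^\top B^{-1}\phi(x'),\qquad R_{B,h}F(x)=\int F(x')\,\delta(K_B(x,x')-h)\,dx',$$
and write $R_B=R_{B,0}$. The delta notation denotes the measure on the level set given by the coarea formula. These operators are symmetric because $K_B$ is. Let $Q_\delta$ denote averaging over spherical caps of radius $\delta$. The next lemma is a form of the classical smoothing property of Radon transforms (Stein 1993, Chapter XI).

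**Lemma 3.** *There is $r_0\in(0,1/2)$ such that, for $B$ in $\mathcal B=\{B=B^\top:\|B-I\|\le r_0\}$ and $|h|\le r_0$, the level $h$ is regular for every $K_B(x,\cdot)$, and $R_{B,h}1(x)$ is positive and smooth in $(B,h,x)$. Moreover,*
$$\beta(\delta):=\sup\{\|R_{B,h}(F-Q_\delta F)\|_2:B\in\mathcal B,\ |h|\le\delta,\ |F|\le1\}\to0\quad\text{as }\delta\to0.$$

*Proof.* For $B=I$, the zero set of $K_B(x,\cdot)$ consists of the $k$ spheres $x^\top x'=u_i$ and is regular. On each of them,
$$x'\mapsto\frac{\nabla_xK_B(x,x')}{|\nabla_xK_B(x,x')|}=\pm\frac{x'-u_ix}{\sqrt{1-u_i^2}}$$
is a diffeomorphism onto the unit sphere of $x^\perp$. By compactness, regularity persists for small $r_0$, and the normalized gradient remains a local diffeomorphism on the zero set.

If $|F_i|\le1$ and $\delta_i\to0$, then $F_i-Q_{\delta_i}F_i\to0$ weak-$*$ in $L^\infty$. It therefore suffices to show that $\|R_{B_i,h_i}G_i\|_2\to0$ whenever $G_i\to0$ weak-$*$ and $(B_i,h_i)\to(B,0)$. The squared norm is the integral of $G_i(x')G_i(x'')$ against
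$$\delta(K_{B_i}(x,x')-h_i)\,\delta(K_{B_i}(x,x'')-h_i)\,dx\,dx'\,dx''.$$
These measures converge weakly to the corresponding measure for $(B,0)$. Under the limit, the closed set where $\nabla_xK_B(x,x')$ and $\nabla_xK_B(x,x'')$ are parallel is null. Indeed, given $x$ and $x'$, it contains finitely many $x''$ in a zero set of dimension $p-2\ge1$.

Remove a neighborhood of this set, of arbitrarily small mass, with a smooth cutoff. On the remainder the two constraints on $x$ are transversal. Integrating over $x$ first gives continuous densities in $(x',x'')$ that converge uniformly. Their integrals against $G_i\otimes G_i$ tend to zero. ∎

Put $\hat B=dB/\operatorname{tr}B$ and $\mathcal C=\{B\succ0:\hat B\in\mathcal B\}$. For $B\in\mathcal C$ and $b=\operatorname{tr}B/d$, we have $R_{B,h}=bR_{\hat B,bh}$. Since $R_I1=g$,
$$C^{-1}b\le R_B1\le Cb,\qquad|R_B1-gb|\le C\|B-bI\|.\tag{6}$$

**Lemma 4.** *Let $\mathcal I$ be a deterministic set of at most $sn$ indices, with $s\le T$, and let $N(B,x,w)=\#\{j\in\mathcal I:n|K_B(x,x_j)|\le w\}$. Eventually, for all $B\in\mathcal B$:*

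*(a) $N(B,x,w)\le C(w+\log n)$ for all $x$ and all $w\ge1$.*

*(b) The set $\{x:N(B,x,w)\ge l\}$ has measure at most $(Csw)^l/l!+n^{-1/3}$ for all integers $l\ge1$ and all $1\le w\le\log n$.*

*Proof.* For fixed $B,x,w$, the count is binomial with success probability at most $Cw/n$. Replacing $w$ by $\lceil w\rceil+1$ allows us to restrict $B$, and in (a) also $x$, to nets of mesh $n^{-2}$. These have polynomial size. Part (a) follows from Chernoff's inequality and a union bound.

The measure in (b) has expectation at most $(Csw)^l/l!$. Changing one $x_j$ changes it by at most $Cw/n$. By McDiarmid's inequality, it exceeds its expectation by $n^{-1/3}$ with probability at most $\exp(-n^{1/3}/(C\log^2n))$. Take a union bound. ∎

Fix $H\ge1$ and $\gamma>0$. When $A_{D_{t-1}}\in\mathcal C$, let $N_t(w)=N(\hat A_{D_{t-1}},x_t,w)$ with $\mathcal I=\{1,\dots,t-1\}$, and define
$$L_t=\max\{z\in\mathbb Z_{\ge0}:N_t(H\sqrt z)\ge\gamma z\}.$$
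Otherwise put $L_t=0$. This variable will control long runs of deletions.

**Lemma 5.** *For each $s\in(0,T]$, eventually $\sum_{i\le t}L_i^2\le C_{H,\gamma}\,st$ for all $t\le sn$.*

*Proof.* If $L_t\ge1$, then $N_t(H\sqrt{t/\gamma})\ge1$. This has conditional probability at most $C_{H,\gamma}t^{3/2}/n$. So eventually $L_t=0$ for all $t\le n^{1/10}$.

Apply Lemma 4 to the first $\lfloor sn\rfloor$ indices, whose counts dominate those of every shorter initial segment. On its event, $L_t\le C_{H,\gamma}\log n$ for every value of the new input. With $l=\lceil\gamma z\rceil$,
$$\mathbb E[L_t^2\mid\text{past}]\le\sum_{1\le z\le C_{H,\gamma}\log n}z^2\Big(\frac{(CsH\sqrt z)^l}{l!}+n^{-1/3}\Big)\le C_{H,\gamma}s.$$
Apply Azuma's inequality to the variables $\min\{L_i,\log^2n\}^2$. Eventually their partial sums exceed the sums of their conditional means by at most $st$, for all $n^{1/10}\le t\le sn$. ∎

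For $D\subset\{1,\dots,\lfloor Tn\rfloor\}$, define a point measure on $\mathbb R\times\mathcal X\times[-\infty,\infty]$ by
$$\Pi(B,D,x)=\sum_{j\in D}\delta_{(nK_B(x,x_j),\,x_j,\,\xi_j)}.$$
Point measures carry the vague topology.

**Lemma 6.** *Almost surely, the following holds along every subsequence and for all choices of $B^n$ and $D^n$, however they depend on the data. Suppose that $B^n\to B$ in $\mathcal C$ and $n^{-1}\sum_{j\in D^n}\delta_{(x_j,\xi_j)}\Rightarrow q\,dx\,dP$. Then, for uniform $x$, the pair $(x,\Pi(B^n,D^n,x))$ converges in law to $(x,\Pi)$, where, given $x$, $\Pi$ is Poisson with intensity*
$$du\;\delta(K_B(x,x'))\,q(x',\xi)\,dx'\,P(d\xi).\tag{7}$$

*Proof.* Let $v$ be continuous on $\mathcal X$ with $|v|\le1$. Let $G(u,x',\xi)\in[0,1]$ be continuous, Lipschitz in $u$, and zero for $|u|\ge u_0$. Countable dense families of such functions suffice. Put $G_j(x)=G(nK_{B^n}(x,x_j),x_j,\xi_j)$. By the Laplace functional criterion, we must show that
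$$\int v\prod_{j\in D^n}(1-G_j)\,dx\to\int v\exp\Big(-R_B\Big[\iint Gq\,du\,dP\Big]\Big)dx.\tag{8}$$
We may take $B^n$ in a net of mesh $n^{-3}$ in a compact subset of $\mathcal C$, since this changes the left side by $O(1/n)$.

We use a Lindeberg replacement. Split the indices into $\ell$ consecutive blocks $\mathcal I_i$ of nearly equal size, and set
$$S_i=\sum_{j\in D^n\cap\mathcal I_i}G_j,\qquad Y_i=\prod_{j\in D^n\cap\mathcal I_i}(1-G_j),\qquad Y_i'=(1-Q_\delta S_i)_+.$$
With $F_i=v\prod_{i'<i}Y'_{i'}\prod_{i'>i}Y_{i'}$, we have $|F_i|\le1$ and
$$\int v\Big(\prod_iY_i-\prod_iY_i'\Big)=\sum_i\int F_i(Y_i-Y_i').\tag{9}$$
The difference $Y_i-(1-S_i)$ lies between zero and the number of pairs in the block for which both $G_j$ are nonzero. By Lemma 4, its integral is at most $C/\ell^2+o(1)$.

Next fix a *deterministic* index set $D^n$ and net point $B^n$. Then $F_i$ depends only on samples outside $\mathcal I_i$. The coarea formula gives
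$$\Big|\int F_i(S_i-Q_\delta S_i)\Big|\le\frac1n\sum_{j\in\mathcal I_i}\int_{-u_0}^{u_0}\big|R_{B^n,u/n}(F_i-Q_\delta F_i)(x_j)\big|\,du.$$
Given the other blocks, the summands are independent, bounded by $C$, and have mean at most $C\beta(\delta)$ for large $n$. By Chernoff's inequality, the right side exceeds $\ell^{-2}$ with probability at most $(C\ell^2\beta(\delta))^{n/(C\ell^2)}$. For small $\delta$ this is at most $4^{-Tn}$. We can therefore take a union bound over all index sets, of which there are at most $2^{Tn}$, and over the net. Eventually the bound $\ell^{-2}$ holds for every choice.

Now pass to a further subsequence along which the rescaled empirical measure of each $D^n\cap\mathcal I_i$ converges. Its limit has a density $q_i\le T/\ell$, and $\sum_iq_i=q$. By the coarea formula, $S_i\,dx\Rightarrow\bar S_i\,dx$, where
$$\bar S_i=R_B\Big[\iint Gq_i\,du\,dP\Big]\le C/\ell.$$
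Hence $Q_\delta S_i\to Q_\delta\bar S_i$ boundedly and pointwise. For large $\ell$, the positive part in $Y_i'$ has no effect in the limit, so (9) is at most $C/\ell+o(1)$ in absolute value.

Letting $\delta\to0$, every limit point of the left side of (8) is within $C/\ell$ of $\int v\prod_i(1-\bar S_i)$. This in turn is within $C/\ell$ of the right side. Since $\ell$ is arbitrary, (8) follows. ∎

## Appendix B: The Limit Equation

Fix $a\in(0,1/2)$ and a compact interval $J\subset J_0$ with $0$ in its interior. Write $m_E=\mu_E-f$. Call a dictionary $E$ occurring in step $t$ *regular* if
$$A_E\in\mathcal C,\qquad|E|\ge at,\qquad m_E(\mathcal X)\subset J.$$
In that case $\lambda_{\min}(A_E)\ge at/2$.

Almost surely, $w_j^{\{1,\dots,t\}}\neq0$ for all $j\le t$, by (5) and because a nonzero polynomial vanishes on a null set. By (4), the step of the first deletion tends to infinity as $\epsilon\to0$. Let $t_1\to\infty$ be the smaller of $\lfloor\log n\rfloor$ and the last step before any deletion. By the law of large numbers, $D_{t_1}$ is regular for large $n$.

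Stop the run just before the first later insertion or deletion that produces an irregular dictionary, or at the end of step $\lfloor Tn\rfloor$. From a regular dictionary, one operation changes $A_E/t$ and $m_E$ by $o(1)$, because $\max_{j\le t}|\xi_j|=o(t)$.

**Proposition 1.** *Almost surely, every subsequence has a further subsequence along which the following holds. The stopping step divided by $n$ tends to some $\bar s\in(0,T]$. For $0<s\le\bar s$, the rescaled empirical measure of the stopped dictionary at step $\lfloor sn\rfloor$ tends to $q_s(x,\xi)\,dx\,dP$, with $0\le q_s\le s$, and its error $m_E$ tends to $m_s\in\mathcal P$. The path $m_s$ is continuous and $m_{0+}=0$. Put*
$$e=\xi-m_s(x),\qquad B_s=\iint\phi\phi^\top q_s\,dx\,dP,\qquad U_s(x)=\int\frac{q_s}{|e|}\,dP,$$
$$\lambda_s=2R_{B_s}U_s,\qquad c_s=2R_{B_s}[\psi(\lambda_s)].$$
*Then, with the second identity holding for almost every $(x,\xi)$,*
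$$\iint\phi\,e\,q_s\,dx\,dP=0,\qquad q_s(x,\xi)=s-\int_0^s\frac{c_r(x)\,q_r(x,\xi)}{|\xi-m_r(x)|}\,dr.\tag{10}$$
*If the limit at $\bar s$ satisfies the three regularity conditions strictly, then $\bar s=T$.*

By regularity, (6) and Lemma 1, such a limit also satisfies
$$\lambda_{\min}(B_s)\ge as/2,\qquad C^{-1}s\le c_s\le Cs.\tag{11}$$

*Proof.* Throughout, we consider the stopped run. Call a deletion *$\eta$-large* if its residual at that moment satisfies $|e_j^E|\ge\eta$, and *$\eta$-small* otherwise.

**Step 1: Counting large deletions.** Suppose that the $z$th deletion of step $t$ removes $j$ and is $\eta$-large. By (4), $|w_j^{E\setminus j}|\le C/(\eta n^2)$. Lemma 2, (5) and $\operatorname{tr}A_{D_{t-1}}\le Ct$ then give
$$n|K_{\hat A_{D_{t-1}}}(x_t,x_j)|\le\frac{Ct}{\eta n}+C\sqrt z\le H\sqrt z$$
for some $H=H(\eta)$. This excludes $j=t$ for large $n$. So at most $N_t(H\sqrt z)$ of the first $z$ deletions are $\eta$-large. If more than $\gamma z$ of them are, then $z\le L_t$. Hence
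$$\#\{\eta\text{-large deletions in step }t\}\le\gamma Z_t+L_t\mathbf 1\{L_t\ge Z_t\}.\tag{12}$$

**Step 2: The start of the run.** Fix a small $\eta$ and put $\gamma=\eta^4$. Follow the run while $\|m_E\|_\infty\le\eta$ and $t\le s_0n$. Every $\eta$-small deletion has $|\xi_j|\le2\eta$, so there are at most $C\eta t$ of them up to step $t$. By (12) and Lemma 5, there are at most $2\gamma t$ others if $s_0=s_0(\eta)$ is small. Thus $|E|\ge(1-C\eta)t$ and $\|A_E/t-I\|\le C\eta+o(1)$.

Also $m_E=\phi^\top A_E^{-1}(\sum_{j\in E}\phi_j\xi_j+O(1))$. The sum over all $j\le t$ is $o(t)$. By Cauchy–Schwarz, the deleted terms contribute at most $C(\eta^2+\sqrt\gamma)t$. Hence $\|m_E\|_\infty\le C\eta^2+o(1)$.

All conditions hold with room to spare, so one more operation cannot break them. The run therefore reaches step $\lfloor s_0n\rfloor$ with $\|m_E\|_\infty\le\eta$. This gives $\bar s>0$ and, since $\eta$ is arbitrary, $m_{0+}=0$.

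**Step 3: Compactness.** Fix $s_1>0$ and consider any $\alpha n$ steps after $s_1n$. By (12), Lemma 5 and Cauchy–Schwarz, they contain at most $(\gamma T+C_{\eta,\gamma}\sqrt\alpha)n$ deletions that are $\eta$-large. Each operation moves $m_E$ by at most $C/n$ times the absolute residual involved. Since $\sum_{j\le Tn}(1+\xi_j^2)\le Cn$, the total movement in these steps is at most
$$C\Big(\sqrt\alpha+\eta+(\gamma T+C_{\eta,\gamma}\sqrt\alpha)^{1/2}\Big).$$
Choose $\eta$ and $\gamma$ small, and then $\alpha$. By Arzelà–Ascoli, along a subsequence $m_E$ converges uniformly on each $[s_1,\bar s]$ to an absolutely continuous path $m_s$. This includes the intermediate dictionaries within a step.

Let $\Gamma^n$ put mass $1/n$ at $(t/n,x_j,\xi_j)$ for each deletion of $j$ in step $t$. Each example is deleted at most once, so these measures are tight, and we may assume that $\Gamma^n\Rightarrow\Gamma$.

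The measure $\Gamma$ gives no mass to a single time $s>0$. The $\eta$-large deletions near that time were bounded above. The others satisfy $|\xi_j-m_s(x_j)|\le2\eta$, so there are at most $C\eta n$ of them. There is no mass at $s=0$ either, since at most $t$ deletions occur by step $t$. The rescaled dictionary therefore tends to
$$q_s\,dx\,dP=s\,dx\,dP-\Gamma([0,s]\times\cdot).\tag{13}$$
The normal equations for $\mu_E$ give the first identity in (10), because finite variance gives uniform integrability. The last claim of the proposition holds because the first irregular dictionary has the same limit as its predecessor.

**Step 4: Poisson statistics along the run.** Let $\Pi_t=\Pi(A_{D_{t-1}}/n,D_{t-1},x_t)$. The input $x_t$ is independent of the past. By Azuma's inequality, the time average of a bounded test function of $(t/n,x_t,\Pi_t)$ differs by $o(1)$ from the average of its conditional expectations. Apply this to the functionals in (8), multiplied by continuous functions of time. Lemma 6 and bounded convergence show that, on $(0,\bar s)$,
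$$\frac1n\sum_t\delta_{(t/n,\,x_t,\,\Pi_t)}\Rightarrow ds\,dx\,\mathrm{Law}(\Pi_{s,x}),\tag{14}$$
where $\Pi_{s,x}$ is Poisson with intensity (7) for $B_s$ and $q_s$.

The first coordinate of example $j$ in $\Pi_t$ is $u_j=n^2w_j^{D_{t-1}}$. Call $I=ue$ the *influence* of a point. When $\lambda_s(x)<\infty$, the influences in $\Pi_{s,x}$ form a Poisson process of intensity $\lambda_s(x)/2$. Their marks $(x',\xi)$ are i.i.d., independent of the influences, with law proportional to $\delta(K_{B_s}(x,x'))\,q_s|e|^{-1}dx'\,dP$.

**Step 5: Deletions at zero residual are negligible.** We first show that $\lambda_s(x)<\infty$ almost everywhere. Suppose that it is infinite on a set of measure $\alpha>0$ with $s>s_1>0$. Fix an integer $l>2T/\alpha$ and a small $\theta>0$. On this set, $\Pi_{s,x}$ has infinitely many points with $|e|<\theta$ and $|ue|<\theta$. By (14), for some $u_0$ there are at least $\alpha n/2$ steps in which $\Pi_t$ has $l$ such points with $|u|<u_0$.

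In such a step, one of these points remains available as long as fewer than $l$ deletions have occurred. By (4), (5) and Lemma 2, deleting it changes the variance by $O(n^{-4})$ and the mean by at most
$$n^{-2}\big((|u|+C\sqrt l)|e|+o(1)\big)\le C\theta\sqrt l\,n^{-2}.$$
By the triangle inequality, the greedy choice raises the distance from $\rho_{\tilde D_t}(x_t)$ by at most $C\theta\sqrt l\,\epsilon$. If $C\theta l^{3/2}<1$, at least $l$ deletions occur. This gives more than $Tn$ deletions in total, which is impossible.

It follows that $U_s(x)<\infty$ almost everywhere, since $\int R_B\mathbf 1_W=\int_WR_B1>0$ for every set $W$ of positive measure.

Now choose a $C^1$ function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-\eta^2,\eta^2]$, vanishes outside $[-\eta,\eta]$, and satisfies $|\chi'(e)|\le2/(|e|\log(1/\eta))$. Integrating by parts in (13) gives
$$\int_{s>s_1}\chi(e)\,d\Gamma\le C\eta+\int_{s_1}^{\bar s}\|\partial_sm_s\|_\infty\int\Big(\int|\chi'(e)|\,q_s\,dP\Big)dx\,ds.$$
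The innermost integral is at most $C$, because $P$ has a bounded density on $J_0$. It is also at most $2U_s(x)/\log(1/\eta)$. Letting $\eta\to0$, dominated convergence yields
$$\Gamma\{e=0\}=0.\tag{15}$$

**Step 6: The deletion rate.** Restrict time to a compact subinterval of $(0,\bar s)$. In all but $(\Gamma\{|e|\le\eta\}+o(1))n$ steps, only examples with $|e|\ge\eta$ are deleted. In those steps the algorithm agrees with the greedy procedure restricted to such examples.

In the restricted procedure, induction on the deletions, using (4) and the first inequality of Lemma 2, shows that each deleted example has bounded $u_j$ and changes the other weights by $O(n^{-3})$. Consequently, a candidate with bounded $u_j$ is at Hellinger distance
$$\epsilon\,(|S+I_j|+o(1))$$
from the reference, where $S$ is the sum of the influences already deleted. Here we used (1), the choice of $n$, and the fact that the variance changes by $O(n^{-4})$. Candidates with $|u_j|>4/\eta$, including the new example, are inadmissible.

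These estimates are uniform when the number of points with $|u|\le4/\eta$ is bounded. In (14) that number is finite, and ties and boundary cases have probability zero. So, outside $o(n)$ steps, the restricted procedure is the walk of Definition 1 on the influences with $|e|\ge\eta$.

Long steps contribute little. By (12) and Lemma 5, for any $\eta',\gamma>0$,
$$\limsup_n\frac1n\sum_tZ_t\mathbf 1\{Z_t>l\}\le\Gamma\{|e|\le\eta'\}+\gamma T+C_{\eta',\gamma}/l.$$
By (15), the left side tends to zero as $l\to\infty$.

Sum a bounded continuous nonnegative test function over the deletions in steps with $Z_t\le l$. Let $n\to\infty$ using (14), then $\eta\to0$ using (15) and $\lambda_s(x)<\infty$, and then $l\to\infty$. The limiting walk uses $\Psi(\lambda_s(x))$ points on average and ignores their marks. Therefore
$$\Gamma(ds,dx',d\xi)=\Big(\int2\psi(\lambda_s(x))\,\delta(K_{B_s}(x,x'))\,dx\Big)\frac{q_s(x',\xi)}{|e|}\,ds\,dx'\,P(d\xi).$$
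The factor in parentheses is $c_s(x')$. Together with (13), this proves (10). ∎

**Remark 1.** For any noise law, an equilibrium of the differential form of (10) has $q=|\xi-m(x)|/c(x)$. Put $F(m)=\mathbb E[(\xi-m)|\xi-m|]$. Testing the first identity in (10) against $m-m_*\in\mathcal P$ gives $\int(m-m_*)F(m)/c\,dx=0$. Since $F$ is strictly decreasing and vanishes at $m_*$, this forces $m\equiv m_*$.

## Appendix C: Proof of Theorem 1

We analyze the limits given by Proposition 1. If $m_r(x)\neq\xi$ for all $r\le s$, then (10) gives
$$q_s(x,\xi)=\int_0^s\exp\Big(-\int_r^s\frac{c_v(x)}{|\xi-m_v(x)|}\,dv\Big)dr.\tag{16}$$
Put $\vartheta(h)=\mathbb E\min\{1,h/|\xi|\}$, which tends to zero with $h$.

**Lemma 7.** *If $P$ is symmetric, then $m_s\equiv0$.*

*Proof.* Suppose that $m$ vanishes up to a time $s_1\in[0,\bar s)$, and let $\Delta=\sup_{s\le s_1+h}\|m_s\|_\infty$. Define $q^\circ$ by (16), with the same $c$ and with $m=0$. It is even in $\xi$, so (10) and (11) give
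$$\|m_s\|_\infty\le\frac Cs\iint|\xi|\,|q_s-q_s^\circ|\,dx\,dP.$$
The region $|\xi|\le2\Delta$ contributes at most $Cs\Delta^2$ to the integral.

For $|\xi|>2\Delta$, put $z=|\xi|^{-1}\int_{\max(r,s_1)}^sc_v\,dv\le Ch/|\xi|$. The two exponents in (16) are at least $2z/3$ and differ by at most $2\Delta z/|\xi|$. Hence $|\xi|\,|q_s-q_s^\circ|\le Cs\Delta\min\{1,h/|\xi|\}$.

Altogether $\Delta\le C\Delta(\Delta+\vartheta(h))$. For small $h$ this forces $\Delta=0$. By continuity, $m$ vanishes up to $\bar s$. ∎

**Lemma 8.** *For any $P$, a limit with $m\equiv0$ does not depend on $x$ and solves (2). Any two such limits agree on their common time interval.*

*Proof.* Let $c_s^+$ and $c_s^-$ be the essential supremum and infimum of $c_s(x)$ over $x$ and over the two limits. Define $q^\pm$ by (16) with rates $c^\mp$, so that both limits lie between $q^-$ and $q^+$. Put $b^\pm=\mathbb Eq^\pm$ and $U^\pm=\mathbb E[q^\pm/|\xi|]$.

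By (11), the exponent $z=|\xi|^{-1}\int_r^sc_v^-\,dv$ is at least $s(s-r)/(C|\xi|)$. Thus
$$\int_0^se^{-z/2}\,dr\le C\min\{s,|\xi|/s\}.\tag{17}$$
In particular $U_s^\pm\le C/s$, and $\lambda_s$ is bounded.

We have $b^-I\preceq B\preceq b^+I$, and $\psi$ is locally Lipschitz. Applying (6) first to $\lambda_s$ and then to $c_s$ gives
$$\big|c_s(x)-2gb_s^-\psi(2gb_s^-U_s^-)\big|\le C\big(b_s^+-b_s^-+s^2(U_s^+-U_s^-)\big).\tag{18}$$

Suppose that $c^+=c^-$ up to time $s_1\ge0$. Let $\Delta=\operatorname{ess\,sup}_{s\le s_1+h}(c_s^+-c_s^-)/s$, which is finite by (11). The exponents defining $q^\pm$ differ by at most $C\Delta\min\{z,h/|\xi|\}$. Their exponentials therefore differ by at most $C\Delta e^{-z/2}\min\{1,h/|\xi|\}$. By (17),
$$b_s^+-b_s^-\le Cs\Delta\vartheta(h),\qquad U_s^+-U_s^-\le C\Delta\vartheta(h)/s.$$
Now (18) gives $\Delta\le C\Delta\vartheta(h)$, so $\Delta=0$ for small $h$.

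Hence $c^+=c^-$ throughout. It follows that $B_s=b_sI$, $\lambda_s=2gb_sU_s$ and $c_s=\Psi(\lambda_s)/U_s$, which is (2). ∎

**Proof of Theorem 1(i) for symmetric noise.** Take $T>s$ and $a<\mathbb E\exp(-4gT^2/|\xi|)$. By Lemmas 7 and 8, every limit is the same solution of (2), with $m=0$ and $B_s=b_sI$. Since $c_s\le4gT$, (16) gives $b_s>as$. Regularity is therefore strict, and $\bar s=T$. All subsequential limits agree, which proves (i).

**Proof of Theorem 1(ii) for symmetric noise.** Change time to $\tau=\int_0^sc_r\,dr$, which tends to infinity because $c\ge b/C$ and a bounded total rate would leave $b$ unbounded. A dot denotes $d/d\tau$. Equations (2) and (16) become
$$\dot b=\frac1c-U=\frac{1-\Psi(\lambda)}c,\qquad U=\varphi*\frac1c,\qquad\varphi(\tau)=\mathbb E\big[|\xi|^{-1}e^{-\tau/|\xi|}\big].$$
Thus $U=\varphi*\dot b+\varphi*U$, and so
$$U=\varrho*\dot b,\tag{19}$$
where $\varrho=\sum_{i\ge1}\varphi^{*i}$ is the renewal density of $\varphi$.

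The density $\varphi$ is a mixture of exponential densities, so it has decreasing failure rate. Its mean is $\mathbb E|\xi|$. A distribution with decreasing failure rate has a concave renewal function (Brown 1980). Hence $\varrho$ is locally integrable and nonincreasing, with limit $1/\mathbb E|\xi|$ by the elementary renewal theorem.

By (17) and dominated convergence, $\lambda$ is continuous and $\lambda(0+)=0$. We claim that it never reaches $\lambda_*$. Suppose that it first does so at $\tau_1$, and put $\Delta=\lambda_*-\lambda$. Then $\dot b>0$ before $\tau_1$, and $\dot b\le C\Delta$ just before $\tau_1$. Since $\varrho$ is nonincreasing, (19) gives
$$U(\tau_1)-U(\tau)\le\int_\tau^{\tau_1}\varrho(\tau_1-v)\,\dot b(v)\,dv.$$
Using $\lambda=2gbU$, we obtain
$$\Delta(\tau)\le C\int_\tau^{\tau_1}\big(1+\varrho(\tau_1-v)\big)\Delta(v)\,dv.$$
Taking the supremum over a short interval ending at $\tau_1$ forces $\Delta=0$ there, a contradiction.

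So $b$ is increasing. By (19), $U\ge b/\mathbb E|\xi|$, and hence $2gb^2/\mathbb E|\xi|\le\lambda<\lambda_*$. Thus $b$ has a finite limit $b_\infty$. The function $\dot b$ is integrable, and bounded for large $\tau$, so (19) gives $U\to b_\infty/\mathbb E|\xi|$.

Then $db/ds=1-\Psi(\lambda)$ converges, and its limit must be zero. Therefore $2gb_\infty^2=\lambda_*\mathbb E|\xi|$. Finally $c\to\mathbb E|\xi|/b_\infty$, so (2) gives $q_s/b_s\to|\xi|/\mathbb E|\xi|$ pointwise. Scheffé's lemma gives convergence in $L^1(P)$. ∎

**Proof of Theorem 1 for two-valued noise.** Let $P$ give mass $\pi_i$ to $\xi^{(i)}$, where $\xi^{(0)}<0<\xi^{(1)}$. Put $\ell=\xi^{(1)}-\xi^{(0)}$, $\beta_i=\pi_iq(\xi^{(i)})$, $b=\beta_0+\beta_1$ and $W=\beta_0^2+\beta_1^2$. The absolute residual of type $i$ is $\ell\beta_{1-i}/b$, so (2) reads
$$\beta_i'=\pi_i-\Psi(\lambda)\frac{\beta_i^2}{W},\qquad\lambda=\frac{2gb^2W}{\ell\beta_0\beta_1}.\tag{20}$$

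In a sector around the ray through $(\pi_0,\pi_1)$, the subtracted term is $O(b^2)$. A local solution with $\beta_i=\pi_is+O(s^3)$ therefore exists. Since $\lambda\ge4gb^2/\ell$ and $b'=1-\Psi(\lambda)$, the total mass stays bounded. Since $\Psi(\lambda)\le2\lambda$, the smaller coordinate satisfies $\beta_i'\ge\pi_i-C\beta_i$. The solution is thus global, and for $s\ge1$ it stays in a compact subset of the open quadrant.

The only equilibrium has $\lambda=\lambda_*$ and $\beta_i\propto\sqrt{\pi_i}$. These values give the three limits in (ii). The divergence of the vector field is
$$-\Psi(\lambda)\sum_i\partial_i\frac{\beta_i^2}{W}-\frac{\lambda\Psi'(\lambda)}{W}\Big(\frac{2W}{b}+\frac{2(\beta_0^3+\beta_1^3)}{W}-b\Big).$$
It is negative, because $\partial_i(\beta_i^2/W)>0$ and $2W\ge b^2$. This excludes periodic orbits and homoclinic loops. The Poincaré–Bendixson theorem then gives convergence to the equilibrium, proving (ii).

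For (i), denote this solution by $q^\circ,m^\circ,b^\circ,U^\circ,c^\circ$. Take $J_0=(\xi^{(0)},\xi^{(1)})$, and choose $a$ and $J$ so that the solution is strictly regular on $(0,T]$. Let $q$ be any limit from Proposition 1, and put $\Delta_s=\|q_s-q_s^\circ\|_\infty$. The first identity in (10) gives $\|m_s-m_s^\circ\|_\infty\le C\Delta_s/s$.

All residuals are bounded away from zero, and $q_s\le s$. Hence $\|U_s-U_s^\circ\|_\infty\le C\Delta_s$, and (6) gives $\|c_s-c_s^\circ\|_\infty\le C\Delta_s$. The second identity in (10) now yields $\Delta_s\le C\int_0^s\Delta_r\,dr$. By Gronwall's inequality, $q=q^\circ$. Thus $\bar s=T$, and (i) follows. ∎

## Appendix D: Proof of Theorem 2

For symmetric noise, the claim follows from Theorem 1(i) and bounded convergence in $s$.

Conversely, suppose that $\mathcal E_\epsilon$ is not bounded away from zero in probability. Then there are $\delta_i\to0$ and $\epsilon_i$ with $n_i\ge2^i$ such that $\inf_i\mathbb P(\mathcal E_{\epsilon_i}<\delta_i)>0$. With positive probability, infinitely many of these events occur. Proposition 1 then provides a limit with $m\equiv0$ on $(0,\bar s]$. By Lemma 8, it does not depend on $x$.

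In the time $\tau=\int_0^sc_r\,dr$, equations (10) and (16) give
$$0=\mathbb E[\xi q(\xi)]=\int_0^\tau\frac{F(\tau-v)}{c(v)}\,dv,\qquad F(v)=\mathbb E\big[\xi e^{-v/|\xi|}\big],$$
for all $\tau$ in some interval $[0,\bar\tau]$ with $\bar\tau>0$.

Titchmarsh's (1926) convolution theorem states that if the convolution of two integrable functions vanishes on $[0,\bar\tau]$, then they vanish almost everywhere on initial intervals whose lengths sum to at least $\bar\tau$. The function $1/c$ is positive, and its integral is $\bar s$. Hence $F=0$ on $[0,\bar\tau]$, and by analyticity on $(0,\infty)$.

Now $F$ is the Laplace transform of the image of the finite signed measure $\xi P(d\xi)$ under $\xi\mapsto1/|\xi|$. That image must vanish, which means that $P$ is symmetric. ∎

## Appendix E: Proof of Theorem 3

It suffices to bound the model order at steps in which it increases. In such a step nothing is deleted. So each of the $M$ examples in $\tilde D_t$ moves the prediction at $x_t$ by more than $\epsilon$ when removed alone.

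Put $G=(\mathbf K_{\tilde D_t}+\sigma^2I)^{-1}$, $w=G\mathbf k_{\tilde D_t}(x_t)$ and $\alpha=G\mathbf y_{\tilde D_t}$. By block inversion, removing $j$ changes the mean by $w_j\alpha_j/G_{jj}$ and the variance by $w_j^2/G_{jj}$, up to sign. Moreover,
$$1/G_{jj}\le V,\qquad\|w\|^2\le\kappa_0/\sigma^2,\qquad\|\alpha\|\le\sqrt M\,Y/\sigma^2.$$

For variances at least $\sigma^2$, (1) implies $\sqrt8\,\sigma d_H\le|\mu_1-\mu_2|+|\Sigma_1-\Sigma_2|/\sigma$. Summing over $j$ and applying Cauchy–Schwarz gives
$$\sqrt8\,\sigma\epsilon M<V\Big(\|w\|\|\alpha\|+\frac{\|w\|^2}{\sigma}\Big)\le\frac V{\sigma^3}\big(Y\sqrt{\kappa_0M}+\kappa_0\big).$$
One of the two terms on the right is at least half the left side. The two cases give the two bounds in the theorem. ∎
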